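\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\begin{center}
{\bf\Large Sharp Run Sizes for Identifying the Optimal Sequence\\[3pt]
in Noiseless Quantitative-Sequence Experiments\\[5pt]
under Homogeneous MaGP Priors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

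\begin{quote}{\bf Abstract:}
Experiments with quantitative-sequence factors seek the best quantities and the best order for $k$ components. We determine, including the leading constant, how many runs are needed to identify the optimal sequence as $k\to\infty$. The response is drawn from the mapping-based additive Gaussian process (MaGP) model and observed without noise. All components share a variance and a correlation parameter $\theta$, the covariance is known, and the latent positions are either equidistant or uniformly separated in a fixed dimension. The critical run size is $\alpha_kk^2$, where $\alpha_k$ is the value of a semidefinite program. With $(\alpha_k-\epsilon)k^2$ runs, every active learning method fails with probability tending to one. With $(\alpha_k+\epsilon)k^2$ runs, a two-stage design succeeds with probability tending to one. For equidistant positions and $0\le\theta\le2$, we obtain $\alpha_k=1/(1+e^{-\theta})$, while one-shot designs need at least $(1-o(1))k^2$ runs. In the sequence-only case $\theta=0$ of this model, active learning therefore saves asymptotically one half of the runs, and no more.
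\end{quote}

\section{Introduction}

In drug combination studies, machine scheduling and many other settings, several components are applied one after another. The response depends on the quantity of each component and on the order. Xiao, Wang, Mandal and Deng (2022) called such inputs quantitative-sequence (QS) factors. They introduced the MaGP model and an active learning method based on it, called QS-learning. By counting model parameters, they suggested an initial design of $2+k(k+3)/2$ runs for $k$ components, and they reported good results for $k\le8$. Their convergence guarantees concern fixed $k$ and variants that enumerate all $k!$ sequences. This leaves open how far the run size can be reduced when $k$ is large.

The MaGP model has one unknown curve for each of the $k^2$ component-position pairs, and a run returns a sum of values of $k$ of these curves. Even if the quantities have no effect, the response has $(k-1)^2+1$ free parameters. Table~\ref{tab} shows that the optimal sequence can be found with fewer runs than this, but only by a constant factor.

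\begin{table}[ht]
\centering
\caption{Limiting number of runs, divided by $k^2$, needed to identify the optimal sequence under the noiseless equidistant model of Section~\ref{model}.}
\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
Correlation parameter $\theta$ & 0 & 0.5 & 1 & 2\\
\midrule
Best active learning method & 0.500 & 0.622 & 0.731 & 0.881\\
Best one-shot design & 1 & $\ge1$ & $\ge1$ & $\ge1$\\
\bottomrule
\end{tabular}
\end{table}

Throughout, the response is drawn from a noiseless MaGP model with known covariance, common parameters for all components, and an equidistant or separated mapping. We make three contributions. First, we prove a lower bound of $(\alpha_k-o(1))k^2$ runs for every sequential method, whatever its initial design, acquisition function or computing budget. Second, we attain this bound with a two-stage design. Its main ingredient is a way to measure many contrasts, each involving several runs, at an average cost of $1+o(1)$ runs per contrast. Third, for equidistant mappings we show that one-shot designs need at least $(1-o(1))k^2$ runs. If also $\theta=0$ and $k$ is prime, slightly more than half of a component orthogonal array is an asymptotically optimal first stage.

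Section~\ref{lit} reviews related work. Section~\ref{model} states the model and defines $\alpha_k$. Section~\ref{lower} gives the lower bounds, Section~\ref{upper} constructs the designs, and Section~\ref{dis} concludes. The proofs are in the Supplementary Materials.

\section{Brief Literature Review}\label{lit}

Work on run sizes for sequence factors has mainly concerned estimation or design criteria. Yang, Sun and Xu (2021) introduced the component-position model and component orthogonal arrays, whose run sizes are multiples of $k(k-1)$. Georgiou, Evangelaras and Stylianou (2026) studied exact optimality under the pairwise ordering model. Wang, Liu and Xiao (2025) improved the distance and correlation properties of the QS-designs of Xiao et al.\ (2022), and Shao et al.\ (2026) constructed space-filling initial designs for sequence factors.

General results on Gaussian process optimization address other regimes. Bull (2011) gave convergence rates in a fixed dimension. W\"uthrich, Sch\"olkopf and Krause (2021) showed that $n$ evaluations on an $N$-point domain attain a fraction of about $(\log n/\log N)^{1/2}$ of the expected maximum. This fraction tends to zero when $N=k!$ and $n$ is polynomial in $k$. For noisy linear models, Maiti, Xu and Jamieson (2026) compared adaptive and fixed designs in the minimax sense, up to logarithmic factors for several combinatorial domains. We know of no earlier sharp threshold for the identification problem studied here.

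Maximizing a MaGP response is a random assignment problem. Mordant and Segers (2021) and Lifshits and Tadevosian (2021) showed that its expected value is asymptotic to $k\sqrt{2\log k}$ for independent standard normal entries. Frieze and Sorkin (2007) controlled the dual variables and the worst selected entry for uniform costs. We need analogous control for correlated Gaussian curves, and we prove it below.

Several ideas are borrowed. Pooled screening followed by individual tests is classical (Watson, 1961) and underlies adaptive sparse recovery (Indyk, Price and Woodruff, 2011). Our semidefinite program has the form of the relaxation of Kolmogorov widths used by Varadarajan et al.\ (2007). The use of marginal values as prices is due to Demange (1982) and Leonard (1983). Size-biasing and the comparison of in-sample with leave-out losses are standard devices.

\section{The MaGP Model and Its Critical Run Size}\label{model}

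\subsection{Model Formulation}

A run is a pair $(\bx,\bo)$, where $x_h\in[0,1]$ is the quantity of component $h$, $o_h$ is its position, and $\bo$ is a permutation of $1,\ldots,k$. The response is
\[
Y(\bx,\bo)=\mu+\sum_{h=1}^kG_h(x_h,o_h).
\]
Here $G_1,\ldots,G_k$ are independent centered Gaussian processes with
\[
\mathrm{Cov}\{G_h(x,j),G_h(x',l)\}=\sigma^2\exp\{-\theta(x-x')^2-\|z_j-z_l\|^2\},
\]
and $z_j$ is the latent vector of position $j$. This is the model of Xiao et al.\ (2022) with no noise, $\sigma_h^2=\sigma^2>0$ and $\theta_h=\theta\ge0$. The value $\theta=0$ gives a sequence-only experiment. The covariance is known, and $\mu$ need not be. For a fixed $\Delta>0$, we assume one of the following.
\begin{itemize}
\item[(E)] \emph{Equidistant full mapping:} $\|z_j-z_l\|=\Delta$ for all $j\ne l$.
\item[(S)] \emph{Separated mapping:} $z_j\in\R^t$ for a fixed $t$, and $\|z_j-z_l\|\ge\Delta$ for all $j\ne l$.
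\end{itemize}
Case (E) treats all positions symmetrically. Case (S) with $t=2$ is the 2d-MaGP with separated latent vectors. Limits are taken as $k\to\infty$ with $\theta,\Delta,t$ fixed, along any sequence of such mappings. We write whp for ``with probability tending to one''. Constants never depend on $k$.

Let $K(x,x')=e^{-\theta(x-x')^2}$. After rescaling the response, we can write
\[
G_h(x,j)=A_h(x)+g_{hj}(x),\qquad \mathrm{Cov}\{g_{hj}(x),g_{hl}(x')\}=T_{jl}K(x,x'),
\]
where $A$ and $g$ are independent and each is independent across $h$. Under (E), $T=I$ and $A_h$ has covariance $K/(e^{\Delta^2}-1)$. Under (S), $T_{jl}=e^{-\|z_j-z_l\|^2}$ and $A_h=0$. The row sums of $T$ are at most a constant $\Lambda$, with $\Lambda=1$ under (E).

We call $(h,j)$ a \emph{cell}, with row $h$ and column $j$, and give it the weight
\[
w_{hj}=\max_xG_h(x,j)-\max_xA_h(x).
\]
The optimal sequence $\bo^*$ is the sequence part of a maximizer of $Y$. Equivalently, it maximizes $\sum_hw_{h,o_h}$. Let $V$ be this maximum, and let $V_{hj}$ be the corresponding maximum after deleting row $h$ and column $j$. Put
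\[
u=\sqrt{2\log k}.
\]

\begin{proposition}\label{assign}
Assume (E) or (S).\\
(i) For each $\epsilon>0$, whp $w_{h,o_h^*}\ge(1-\epsilon)u$ for all $h$.\\
(ii) If the cell $(h,j)$ is uniform and independent of $(A,g)$, then $V-V_{hj}-u\to0$ in probability.\\
(iii) The sequence $\bo^*$ is almost surely unique, and whp every other sequence has total weight less than $V-k^{-4}$.
\end{proposition}

\subsection{The Critical Run Size}

Proposition~\ref{assign} suggests what a design must achieve. If the prediction errors of the $k^2$ cells have variance $v$, their maximum is about $\sqrt{2v}\,u$. For $v<1/2$, no cell of weight near $u$ can go unnoticed. For $v>1/2$, some unnoticed cell is heavy enough to change the optimum. The design must therefore explain half of the variance everywhere.

Let $H$ be the reproducing kernel Hilbert space of $K$ on $[0,1]$, and let $K_x=K(\cdot,x)$. Define the unit vectors $\psi_{jx}=T^{1/2}e_j\otimes K_x$ in $\R^k\otimes H$, where $e_j$ is the $j$th coordinate vector. Set
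\begin{equation}\label{sdp}
\alpha_k=\frac1k\inf\Big\{\tr P:\ 0\preceq P\preceq I,\ \ \ip{\psi_{jx}}{P\psi_{jx}}\ge\tfrac12\ \text{ for all } j,x\Big\}.
\end{equation}
If $P$ is a projection, $\tr P$ counts linear measurements on one component and the quadratic form is the variance they explain. Fractional eigenvalues will correspond to measurements shared among components.

Fix a set $X_0\subset[0,1]$ of $q=q(\theta)$ points such that every $x$ has some $x'\in X_0$ with $K(x,x')^2\ge3/4$. The projection $P_0$ onto the span of all $\psi_{jx'}$ with $x'\in X_0$ satisfies
\begin{equation}\label{P0}
\tr P_0\le qk,\qquad \ip{\psi_{jx}}{P_0\psi_{jx}}\ge3/4\quad\text{for all } j,x.
\end{equation}

\begin{proposition}\label{value}
Under (E) or (S), $\{\Lambda(1+e^{-\theta})\}^{-1}\le\alpha_k\le q$. If $\theta\le2$, then $\alpha_k\le1/(1+e^{-\theta})$, with equality under (E).
\end{proposition}

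\section{Lower Bounds for Active Learning}\label{lower}

A \emph{strategy} chooses each run from the earlier responses, possibly at random, and finally recommends a sequence $\hat\bo$. The recommended sequence need not have been run. A strategy is \emph{one-shot} if its runs do not depend on the responses.

\begin{theorem}\label{tlow}
Assume (E) or (S), and fix $\epsilon>0$. For any strategies using at most $(\alpha_k-\epsilon)k^2$ runs, $\Pr(\hat\bo=\bo^*)\to0$.
\end{theorem}

The proof allows the strategy to observe arbitrary continuous linear functionals of $g$ in place of runs. One-shot designs obey a different bound.

\begin{theorem}\label{tone}
Assume (E), and fix $\epsilon>0$. For any one-shot strategies using at most $(1-\epsilon)k^2$ runs, $\Pr(\hat\bo=\bo^*)\to0$.
\end{theorem}

Both theorems remain valid with independent observation noise, because a strategy could add such noise itself.

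The initial size $2+k(k+3)/2$ suggested for QS-learning is $(1/2+o(1))k^2$. Under (E) with $\theta>0$, Theorem~\ref{tlow} and Proposition~\ref{value} show that any such design must be followed by at least $\{\frac12\tanh(\theta/2)-o(1)\}k^2$ further runs. Under (E) or (S), an initial design of $O(k)$ runs must be followed by order $k^2$ runs.

\section{Optimal Two-Stage Designs}\label{upper}

A two-stage design performs a fixed set of runs and then a second set determined by their responses. The following lemma supplies the second stage. It keeps the cells with large predictions and measures each of them accurately.

\begin{lemma}\label{second}
Assume (E) or (S), and fix $\delta\in(0,1/2)$. Suppose a first stage determines finitely many prespecified linear combinations of values of $g$. Suppose that, given these, $g_{hj}(x)$ has variance at most $1/2-\delta$ for all $x$ and all but $O(k)$ cells. Then a second stage of $O(k^{2-\delta^2/16})$ runs whp finds $\bo^*$, together with quantities whose response is within $2k^{-5}$ of $\max Y$.
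\end{lemma}

\subsection{General Construction}

\begin{theorem}\label{tup}
Assume (E) or (S), and fix $\epsilon>0$. For all large $k$, there is a two-stage design with at most $(\alpha_k+\epsilon)k^2$ runs that whp finds $\bo^*$, together with quantities whose response is within $2k^{-5}$ of $\max Y$.
\end{theorem}

The difficulty is that \eqref{sdp} allows measurements that are not runs. Under (E) with $0<\theta\le2$, for example, its solution measures $g_{hj}(0)+g_{hj}(1)$, although a run uses only one quantity of each component. Paying separately for the two terms would lose the constant.

A \emph{block} $B$ consists of $s$ components and $s$ positions. A \emph{local run} $\omega$ assigns these components to these positions and specifies their quantities. Write $f_B(\omega)$ for their contribution to $Y$. A \emph{contrast} is a finite sum $\sum_ia_if_B(\omega_i)$ with integer coefficients summing to zero, and its \emph{size} is $\sum_i|a_i|$.

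\begin{lemma}\label{batch}
Consider $N$ blocks, no two sharing a component or a position. Each carries a contrast of size at most $2^M$, where $M\ge1$ is an integer. All $N$ contrasts can be computed exactly from $(\lceil N^{1/M}\rceil+1)^M$ runs fixed in advance. For fixed $M$, this number is $N+O(N^{1-1/M})$.
\end{lemma}

For instance, $100$ four-term contrasts on disjoint blocks require at most $121$ runs. The design in Theorem~\ref{tup} has four steps.
\begin{enumerate}
\item Take a nearly optimal $P$ in \eqref{sdp} that meets the constraints with a small margin.
\item Divide the cells into blocks of bounded size. In each block, turn the eigenvectors of the corresponding part of $P$ into contrasts, using the rows of a Hadamard matrix to share them among components.
\item Measure these contrasts by Lemma~\ref{batch}.
\item Carry out the second stage of Lemma~\ref{second}.
\end{enumerate}

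\subsection{Algebraic Construction Method}

For prime $k$, label components and positions by residues modulo $k$. The $k(k-1)$ sequences $o_h=ah+d$ with $a\ne0$ form a component orthogonal array. Those with $d=0$, after deleting $h=0$, form the good lattice point square used by Xiao et al.\ (2022).

\begin{theorem}\label{talg}
Assume (E) and $\theta=0$, let $k$ be prime, and fix $\epsilon\in(0,1/2)$. Take as the first stage the sequences $o_h=ah+d \pmod k$ with $1\le a\le\lceil(1/2+\epsilon)k\rceil$ and $0\le d<k$. Then a second stage of $o(k^2)$ runs finds $\bo^*$ whp.
\end{theorem}

When $\theta=0$, the response is a linear function of the permutation matrix. These matrices span a space of dimension $(k-1)^2+1$, so a one-shot design of that size determines $Y$. Combining this fact with Theorems~\ref{tlow}--\ref{tup} and Proposition~\ref{value} gives Table~\ref{tab}.

\begin{corollary}
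Assume (E) and $0\le\theta\le2$. The threshold for identifying $\bo^*$ by active learning is $k^2/(1+e^{-\theta})+o(k^2)$ runs. For one-shot designs it is at least $k^2-o(k^2)$, and it equals $k^2+o(k^2)$ when $\theta=0$.
\end{corollary}

\section{Discussion}\label{dis}

Under the stated assumptions, the run size for identifying the optimal sequence is now known to leading order. Two stages attain it. Neither further stages nor more general linear measurements reduce the leading constant.

The results concern exact identification for a response drawn from the model. The lower bounds do not prevent a method from finding a good, suboptimal setting with fewer runs. The $o(k^2)$ terms in our designs can be large, so the designs are not proposed for the small $k$ of current drug experiments. We have not shown that expected improvement attains the threshold. Matching upper bounds with noise or estimated parameters, and the threshold for unequal component variances, remain open.

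\section{Supplementary Materials}

\subsection{Preliminaries}

Write $\bar\Phi$ for the standard normal tail and $C$ for a constant that may change. We use three Gaussian inequalities.

\smallskip\noindent
(G1) If $f$ is a continuous centered Gaussian process on $[0,1]$ whose covariance is dominated by $K$ in the positive semidefinite order, then $\Pr(\|f\|_\infty>v)\le Ce^{-v^2/2}$ for $v\ge0$. This follows from Rice's formula and Anderson's inequality.

\smallskip\noindent
(G2) The supremum of a bounded Gaussian process with variances at most $v$ exceeds its mean by $y$ with probability at most $e^{-y^2/(2v)}$. The same bound holds below the mean. This is the Borell--TIS inequality; see Adler and Taylor (2007).

\smallskip\noindent
(G3) Let $Z_1,\ldots,Z_n$ be jointly Gaussian standard normals with covariance at most $pI$. Then $\E\prod_if_i(Z_i)\le\prod_i\{\E f_i(Z_i)^p\}^{1/p}$ for nonnegative $f_i$ (Chen, Dafnis and Paouris, 2015, Theorem 1). Hence $N=\#\{i:Z_i>v\}$ satisfies
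\[
\Pr(N=0)\le e^{-n\bar\Phi(v)/p},\qquad \Var N\le p\,\E N.
\]
For the first bound, take indicators. For the second, take $f_i=1+\eta\{1_{(v,\infty)}-\bar\Phi(v)\}$ and compare the coefficients of $\eta^2$ as $\eta\to0$.

\smallskip
We also need the following property of $T$.

\smallskip\noindent
(T) For each $\eta>0$ and every $s\ge s_0(\eta)$, the positions can be split into groups of size $s$ and at most one smaller group so that the entries of $T$ between different groups sum to at most $\eta k$.

\smallskip
This is trivial under (E). Under (S), a packing argument gives $\sum_l(1+\|z_j-z_l\|)T_{jl}\le C$, which also provides $\Lambda$. A randomly shifted cubic grid of side $D$ separates $z_j$ and $z_l$ with probability at most $\sqrt t\,\|z_j-z_l\|/D$. For some shift, the separated entries therefore sum to at most $Ck/D$. Each cube holds at most $m=m(D)$ latent vectors. List the positions cube by cube and cut the list after every $s$ entries. The cuts add at most $m^2k/s$ to the sum, which proves (T).

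\subsection{Proofs for Section~\ref{model}}

\pf{Proposition~\ref{assign}}
Let $x_h^*$ be the smallest maximizer of $A_h$, and put $Z_{hj}=g_{hj}(x_h^*)$. The rows of $Z$ are independent $N(0,T)$ vectors, and
\begin{equation}\label{sandwich}
Z_{hj}\le w_{hj}\le\max_xg_{hj}(x).
\end{equation}
For a set $J$ of columns and $b\in\R^J$, let $\ell_h(b)=\max_{j\in J}(w_{hj}-b_j)$. A \emph{price vector} of the submatrix $R\times J$ is a minimizer of $\sum_{h\in R}\ell_h(b)$ subject to $\sum_jb_j=0$. The objective is convex and coercive on this subspace, so price vectors exist. For a square submatrix, linear programming duality gives the following. A centered $b$ is a price vector if some bijection matches each row $h$ to a column attaining $\ell_h(b)$. Conversely, every optimal bijection has this property for every price vector.

\step{Step 1: few prices are low.}
By (G3), for fixed $\eta>0$ and large $i$, the maximum of $Z_{hj}$ over any $i$ columns is below $\sqrt{2\log i}-\eta$ with probability at most $1/i$. By the Cauchy--Schwarz inequality, its mean is then at least $\sqrt{2\log i}-\epsilon_i$, where $0\le\epsilon_i\to0$ and $\epsilon_i$ does not depend on $k$.

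We claim that there is a deterministic $\eta_k\to0$ with the following property. For any fixed $m$, whp all price vectors of all submatrices missing at most $m$ rows and $m$ columns satisfy
\begin{equation}\label{regular}
u+b_{(i)}\ge\sqrt{2\log i}-\epsilon_i-\eta_k\quad\text{for all } i,
\end{equation}
where $b_{(1)}\le b_{(2)}\le\cdots$. We call such vectors \emph{regular}.

By (G1), $\E(\max_jw_{hj}-u)_+\le C/u$. Comparing $b$ with zero and applying Markov's inequality, whp all these price vectors satisfy $\sum_{h\in R}\ell_h(b)\le|R|u+k/\sqrt u$. For a fixed set $D$ of $i$ columns, (G2) gives
\[
\sum_{h\in R}\max_{j\in D}Z_{hj}\ge|R|(\sqrt{2\log i}-\epsilon_i)-k/\sqrt u
\]
except with probability $e^{-k/(2u)}$. There are only $e^{O(k/u^2)}$ pairs $(R,D)$ with $i\le k/\log^2k$, so whp this holds for all of them. If $D$ consists of the $i$ columns with lowest prices, then $\ell_h(b)\ge\max_{j\in D}Z_{hj}-b_{(i)}$. This proves \eqref{regular} for $i\le k/\log^2k$. Larger $i$ follow by monotonicity, since $\{2\log(k/\log^2k)\}^{1/2}=u-o(1)$.

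Now let $b$ be a fixed regular vector, and let $w'_j$ be any random variables with $\Pr(w'_j>v)\le Ce^{-v^2/2}$ for $v\ge0$. Put $X=\max_j(w'_j-b_j)-u$. A union bound and \eqref{regular} give $\Pr(X>y+C)\le C(\log k)e^{-y^2/2}$ for $y\ge0$. Integrating, for fixed $\delta>0$,
\begin{equation}\label{mgf}
\E e^{\delta uX}\le k^{\delta^2+o(1)}.
\end{equation}

\step{Step 2: no price is very low.}
Fix $\delta\in(0,1)$. We show that whp every price vector of the full matrix satisfies
\begin{equation}\label{minprice}
\min_jb_j\ge-4\delta u.
\end{equation}
Choose an integer $m$ with $m\delta^2>\Lambda/\delta+2$. For a column $j$, let $J_j=\{l:T_{jl}>\delta\}$, so that $|J_j|\le\Lambda/\delta$. For each set $R_0$ of $|J_j|$ rows, let $R_1$ be the first $m$ rows outside $R_0$ with $Z_{hj}\in[(1-\delta)u,u]$. The number of rows with this property is binomial with mean $k^{2\delta-\delta^2+o(1)}$. Hence whp $R_1$ exists for all $(j,R_0)$. Let $b'$ be the least-norm price vector after deleting the rows $R_0\cup R_1$ and the columns $J_j$.

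Condition on $A$, on column $j$ of $Z$, and on the rows outside $R_1$. This determines $b'$ and leaves the rows in $R_1$ independent. For $h\in R_1$ and $l\notin J_j$, the process $g_{hl}$ has conditional mean $T_{jl}K(x,x_h^*)Z_{hj}\le\delta u$ and conditional covariance dominated by $K$. If $b'$ is regular, \eqref{mgf} applies to $w_{hl}-\delta u$. Chernoff's bound then shows that
\begin{equation}\label{leaveout}
\sum_{h\in R_1}\ell_h(b')\le m(1+2\delta)u
\end{equation}
fails with conditional probability at most $k^{-m\delta^2+o(1)}$. There are at most $k^{1+\Lambda/\delta}$ pairs $(j,R_0)$, and whp all the vectors $b'$ are regular. Thus whp \eqref{leaveout} holds for all pairs. Also, whp $\max_{h,j}|w_{hj}|\le2u$.

On these events, suppose that a price vector $b$ of the full matrix has $b_j<-4\delta u$. Let $R_0$ be the rows that $\bo^*$ matches to $J_j$. Delete the coordinates $J_j$ from $b$ and recenter, obtaining $b''$. By duality, $b''$ is a price vector of the square submatrix without $R_0$ and $J_j$. Every column attains $\ell_h(b)$ for some $h$, so any two coordinates of $b$ differ by at most $4u$. The recentering is therefore $O(u/k)$. For $h\in R_1$, the maximum $\ell_h(b)$ is attained at $o_h^*\notin J_j$, and so
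\[
\ell_h(b'')=\ell_h(b)+o(1)\ge Z_{hj}-b_j-o(1)\ge(1+3\delta)u-o(1).
\]
The vector $b''$ minimizes the sum of $\ell_h$ over rows outside $R_0$, and $b'$ minimizes it over rows outside $R_0\cup R_1$. Subtracting the two resulting inequalities gives $\sum_{h\in R_1}\ell_h(b')\ge\sum_{h\in R_1}\ell_h(b'')$. This contradicts \eqref{leaveout} and proves \eqref{minprice}.

\step{Step 3: prices independent of one row.}
Fix $h$ and put $b^h_j=-V_{hj}+k^{-1}\sum_lV_{hl}$. This vector is independent of row $h$. To see that it is a price vector of the full matrix, we check that
\[
w_{rj}+V_{hj}\ge w_{rl}+V_{hl}\quad\text{whenever } j=o_r^*\text{ and } l\ne j.
\]
For $r=h$, the left side is $V$ and the inequality is clear. For $r\ne h$, superimpose a matching attaining $V_{hl}$, the matching $\bo^*$ without $(r,j)$, and the two edges $(r,l)$ and $(h,j)$. This bipartite multigraph is 2-regular, so it splits into two perfect matchings. One has weight at most $w_{hj}+V_{hj}$, and the other at most $V$. Their total weight is $V_{hl}+V-w_{rj}+w_{rl}+w_{hj}$, which proves the inequality. We also have
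\begin{equation}\label{marginal}
V-V_{hj}=\ell_h(b^h)+b^h_j\quad\text{for all } j,
\end{equation}
and the left side equals $w_{hj}$ when $j=o_h^*$.

\step{Step 4: parts (i) and (ii).}
Condition on the rows other than $h$, and suppose that $b^h$ is regular. By \eqref{regular}, the average negative part of its coordinates is $o(1)$. Since they sum to zero, $k^{-1}\sum_j|b^h_j|=o(1)$. In particular, half of the coordinates are at most $o(1)$. By (G3) and \eqref{sandwich},
\[
\Pr\{\ell_h(b^h)\le u-y\}\le\exp\{-k\bar\Phi(u-y+o(1))/(2\Lambda)\}.
\]
For $y=\delta u$, this is $o(1/k)$. Together with \eqref{minprice} and \eqref{marginal}, it proves (i) with $\epsilon=5\delta$. For fixed $y>0$, the bound is $o(1)$.

For the other tail, Step 2 lets us assume also that $\min_jb^h_j\ge-u/2$. Fix $y>0$. For large $k$ and all $i$,
\[
u+b^h_{(i)}+y/2\ge\max\{u/2,\sqrt{2\log i}\},
\]
where we use \eqref{regular} when $i>k^{1/4}$. By (G1),
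\[
\Pr\{\ell_h(b^h)>u+y\}\le C\sum_{i\le k}i^{-1}e^{-yu/4}\to0.
\]
Thus $\ell_h(b^h)-u\to0$ in probability, uniformly in $h$. For uniform $j$, also $b^h_j\to0$ in probability. Now \eqref{marginal} proves (ii).

\step{Step 5: part (iii).}
If the two best sequences differ in weight by at most $\eta$, then $|w_{hj}+V_{hj}-w_{hl}-V_{hl}|\le\eta$ for some $h$ and $j\ne l$. Let $U$ be $g_{hj}(0)-g_{hl}(0)$ scaled to variance one. The regression coefficients of $g_{hj}(x)$ and $g_{hl}(x)$ on $U$ are $\pm K(x,0)\{(1-T_{jl})/2\}^{1/2}$. They are bounded away from zero because $T_{jl}\le e^{-\Delta^2}$. Given $A$, the other rows and the regression residuals, $w_{hj}-w_{hl}$ therefore increases with $U$ at a rate bounded below, while $V_{hj}$ and $V_{hl}$ are fixed. A union bound gives probability at most $Ck^3\eta$. Take $\eta\to0$ for uniqueness and $\eta=k^{-4}$ for the gap. \done

\pf{Proposition~\ref{value}}
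The bound $\alpha_k\le q$ follows from \eqref{P0}. The rank-one projections onto $\psi_{jx}$, summed over all $j$ and $x\in\{0,1\}$, give $T\otimes(K_0K_0^*+K_1K_1^*)$. This operator has norm at most $\Lambda(1+e^{-\theta})$. Summing the corresponding $2k$ constraints gives $k\le\Lambda(1+e^{-\theta})\tr P$.

Let $\phi=(K_0+K_1)/\{2(1+e^{-\theta})\}^{1/2}$, a unit vector in $H$. With $y=x-1/2$, the function $\phi(x)$ is proportional to $e^{-\theta y^2}\cosh(\theta y)$. Its logarithmic derivative $-2\theta y+\theta\tanh(\theta y)$ is nonpositive for $y\ge0$ when $\theta\le2$. Hence $\phi(x)^2\ge\phi(1)^2=(1+e^{-\theta})/2$, and $P=I\otimes\phi\phi^*/(1+e^{-\theta})$ is feasible. Under (E), the two bounds agree because $\Lambda=1$. \done

\subsection{Proofs for Section~\ref{lower}}

Take the orthogonal sum of $k$ copies of $\R^k\otimes H$, and let $\psi_{hjx}$ be the copy of $\psi_{jx}$ in the $h$th summand. We may write $g_{hj}(x)=W(\psi_{hjx})$, where $W$ is an isonormal Gaussian process on this sum. Reveal $\mu$, $A$ and the random seed of the strategy in advance. A run $\omega=(\bx,\bo)$ then reveals $W(\psi_\omega)$, where $\psi_\omega=\sum_h\psi_{h,o_h,x_h}$ and $\|\psi_\omega\|^2=k$.

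\pf{Theorem~\ref{tlow}}
After $\hat\bo$ has been chosen, reveal also each curve $g_{h,\hat o_h}$ at all multiples of $1/\lceil\sqrt k\rceil$. This adds $o(k^2)$ observations. Let $\F$ be all the revealed information, and let $\Pi$ be the projection onto the span of the observed vectors. For large $k$, $\tr\Pi\le(\alpha_k-\epsilon/2)k^2$.

Apply Gram--Schmidt to the observed vectors in order. Each new unit vector is determined by the past, and its observed value is standard normal given the past. By induction, $W$ given $\F$ is Gaussian with covariance $I-\Pi$. Its mean is $\ip{\cdot}{\nu}$ for a vector $\nu$ with $\E\|\nu\|^2=\E\tr\Pi=O(k^2)$.

\step{Step 1: many cells remain uncertain.}
Fix $\delta\in(0,1/4)$ with $5q\delta<\epsilon/2$. For a cell $c$, let $x_c$ be the smallest maximizer of $\Var\{g_c(x)\mid\F\}$, let $\sigma_c^2$ be the maximum, and put $\psi_c=\psi_{c,x_c}$. Let $S=\{c:\sigma_c^2\ge1/2+\delta\}$. We claim that $|S|\ge\delta k^2$.

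Otherwise, enlarge the range of $\Pi$ by the vectors $\psi_{cx}$ with $c\in S$ and $x\in X_0$. The new projection has trace at most $(\alpha_k-\epsilon/2+q\delta)k^2$, and its quadratic form is at least $1/2-\delta$ at every $\psi_{hjx}$. Its compression $P$ to some summand has trace at most $(\alpha_k-\epsilon/2+q\delta)k$. By \eqref{P0}, $(1-4\delta)P+4\delta P_0$ is feasible in \eqref{sdp} and has trace less than $\alpha_kk$. This is a contradiction.

The Gram matrix of the $\psi_c$ has absolute row sums at most $\Lambda$. Hence, for every vector $f$,
\begin{equation}\label{bessel}
\frac1{|S|}\sum_{c\in S}\ip{\psi_c}{f}^2\le\frac{\Lambda\|f\|^2}{\delta k^2}.
\end{equation}

\step{Step 2: planting a heavy cell.}
Choose $0<\gamma<\sqrt2$ such that $\beta=\gamma(1/2+\delta)^{1/2}>1$. For $c\in S$, put $\xi_c=\{g_c(x_c)-\ip{\psi_c}{\nu}\}/\sigma_c$. Given $\F$, these are standard normals with covariance at most $2\Lambda I$. Let $N$ count the $c\in S$ with $\xi_c>\gamma u$. Then $\E(N\mid\F)\ge\delta k^2\bar\Phi(\gamma u)\to\infty$, so (G3) gives $N/\E(N\mid\F)\to1$ in $L^2$. Multiplying the indicator of success by this ratio yields
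\begin{equation}\label{plant}
\Pr(\hat\bo=\bo^*)=\E\Big[\frac1{|S|}\sum_{c\in S}\Pr(\hat\bo=\bo^*\mid\F,\ \xi_c>\gamma u)\Big]+o(1).
\end{equation}
Given $\F$, draw $c$ uniformly from $S$, independently of $g$. Let $\zeta$ be an independent standard normal conditioned to exceed $\gamma u$. Define
\[
v_{hj}(x)=\ip{(I-\Pi)\psi_{hjx}}{\psi_c}/\sigma_c,\qquad \lambda=\zeta-\xi_c,\qquad g^+=g+\lambda v.
\]
Given $(\F,c)$, the process $g-\xi_cv$ is independent of $\xi_c$. Thus $g^+$ has the conditional law appearing in \eqref{plant}. It suffices to show that whp $\hat\bo$ is not optimal for $g^+$. Note that $\lambda=\gamma u+O_p(1)$.

\step{Step 3: the optimum increases.}
Regard $V$, $V_c$ and the weights as functions of $g$, with $A$ fixed. Let $\omega(g)$ be a maximizing run, chosen measurably from $(A,g)$. For a run $\omega$, put $v[\omega]=\sum_hv_{h,o_h}(x_h)$. We have
\begin{equation}\label{typical}
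V(g)-V_c(g)=u+o_p(1),\qquad v[\omega(g)]=o_p(1).
\end{equation}
The first statement follows from Proposition~\ref{assign}(ii), since the conditional probability of drawing any given cell is at most $1/(\delta k^2)$. The second follows from \eqref{bessel} with $f=(I-\Pi)\psi_{\omega(g)}$, which gives a mean square of $O(1/k)$.

Put $g^-=g-v$. Given $(\F,c)$, its law has density $e^{-\xi_c-1/2}$ with respect to that of $g$, and this density has second moment $e$. By the Cauchy--Schwarz inequality, \eqref{typical} also holds with $g^-$ in place of $g$. Since $V(g)\ge V(g^-)+v[\omega(g^-)]$, we obtain
\[
V_c(g)-V_c(g^-)=V(g)-V(g^-)+o_p(1)\ge-o_p(1).
\]
The function $V_c$ is a maximum of affine functions and is therefore convex. Since $\lambda>0$ whp,
\[
V_c(g^+)\ge V_c(g)+\lambda\{V_c(g)-V_c(g^-)\}\ge V(g)-u-o_p(u).
\]
By \eqref{bessel}, $\ip{\psi_c}{\nu}=O_p(1)$. If $h$ is the row of $c$, then $\E\|A_h\|_\infty\le C/\delta$. It follows that
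\[
w_c(g^+)\ge\ip{\psi_c}{\nu}+\sigma_c\zeta-2\|A_h\|_\infty\ge\beta u-O_p(1).
\]
Adding the last two bounds gives
\begin{equation}\label{gain}
V(g^+)\ge V(g)+(\beta-1)u-o_p(u).
\end{equation}

\step{Step 4: the recommended sequence does not keep up.}
The weight of $\hat\bo$ under $g^+$ is at most $V(g)+|\lambda|\sum_h\|v_{h,\hat o_h}\|_\infty$. Each $v_{h,\hat o_h}$ vanishes on the revealed grid, so
\[
\|v_{h,\hat o_h}\|_\infty^2\le k^{-1/2}\int_0^1v_{h,\hat o_h}'(x)^2\,dx.
\]
We have $\|\partial_x\psi_{hjx}\|^2=2\theta$. By \eqref{bessel}, the average of the integral over $c\in S$ is $O(k^{-2})$. Hence $\E(\sum_h\|v_{h,\hat o_h}\|_\infty)^2=O(k^{-1/2})$. The weight of $\hat\bo$ under $g^+$ is therefore at most $V(g)+o_p(u)$. By \eqref{gain}, whp it is not optimal. \done

\pf{Theorem~\ref{tone}}
Condition on the random seed. The projection $\Pi$ onto the run vectors is then fixed, with trace at most $(1-\epsilon)k^2$. Under (E), vectors belonging to different cells are orthogonal, so $\sum_c\max_x\|\Pi\psi_{cx}\|^2\le\tr\Pi$. Thus a fixed set $S$ of at least $\epsilon k^2/2$ cells has $\max_x\|\Pi\psi_{cx}\|^2\le1-\epsilon/2$. By symmetry, $\bo^*$ is a uniform permutation. Its number of cells in $S$ has mean at least $\epsilon k/2$ and variance $O(k)$, so it is at least $\epsilon k/4$ whp.

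Let $\hat g_c(x)=W(\Pi\psi_{cx})$, and choose $\eta\in(0,1/2)$ with $(1-2\eta)^2>1-\epsilon/2$. By (G1) and (G2), the expected number of cells of $S$ with $\max\hat g_c\ge(1-2\eta)u$ is $o(k)$. The sequence $\hat\bo$ is independent of $g-\hat g$. By (G1), the expected number of its cells with $\max(g_c-\hat g_c)\ge\eta u$ is also $o(k)$. So whp $\hat\bo$ has fewer than $\epsilon k/4$ cells of $S$ with $\max g_c\ge(1-\eta)u$. By Proposition~\ref{assign}(i) and \eqref{sandwich}, whp $\bo^*$ has at least that many. \done

\subsection{Proofs for Section~\ref{upper}}

\pf{Lemma~\ref{second}}
Let $\hat g$ be the conditional mean of $g$ given the stated linear combinations. In each cell, both $\hat g$ and $g-\hat g$ have covariance dominated by $K$. For a cell $c$ outside the $O(k)$ exceptional cells, (G1) and (G2) give
\[
\Pr\{\max(g_c-\hat g_c)>(1-\delta)u\}\le\exp\Big[-\frac{\{(1-\delta)u-C\}^2}{1-2\delta}\Big]=o(k^{-2}),
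\]
because $(1-\delta)^2>1-2\delta$. Call a cell a \emph{candidate} if it is exceptional or $\max\hat g_c\ge\delta u/2$. By Proposition~\ref{assign}(i) and \eqref{sandwich}, whp every cell of $\bo^*$ is a candidate. By (G1), the expected number of candidates is $O(k^{2-\delta^2/4})$. We stop if there are more than $k^{2-\delta^2/8}$, which has probability $o(1)$.

Define $F_{hj}(x)=G_h(x,j)-G_h(0,1)-G_1(0,j)+G_1(0,1)$. The sum $\sum_hF_{h,o_h}(x_h)$ differs from $Y(\bx,\bo)$ by a quantity that does not depend on the run. Each value of $F_{hj}$ costs at most four runs. Indeed, $F_{hj}(x)-F_{hj}(0)$ is the effect of changing one quantity. The value $F_{hj}(0)$ is zero if $h=1$ or $j=1$, and otherwise it is the effect of exchanging two components.

Fix an integer $m\ge112/\delta^2$, and split $[0,1]$ into $\lceil k^{\delta^2/16}\rceil$ equal intervals. For each candidate and each interval, interpolate $F_{hj}$ by a polynomial at $m$ points. This takes $O(k^{2-\delta^2/16})$ runs. The curves are smooth, and by (G2) whp all their $m$th derivatives are bounded by $k$. Every interpolation error is then at most $k^{1-m\delta^2/16}\le k^{-6}$. Maximize the interpolated sum over runs that use only candidate cells. The response of the selected run is within $2k^{-5}$ of $\max Y$. By Proposition~\ref{assign}(iii), whp its sequence is $\bo^*$. \done

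\pf{Lemma~\ref{batch}}
Put $r=\lceil N^{1/M}\rceil$, and label the blocks by distinct points $c\in\{1,\ldots,r\}^M$. After adding cancelling pairs of terms, the contrast on block $c$ has the form
\[
\sum_{d\in\{0,1\}^M}(-1)^{|d|}f_c(\omega_{c,d}),\qquad |d|=d_1+\cdots+d_M.
\]
Perform one run for each $a\in\{0,\ldots,r\}^M$, and call its response $y(a)$. In this run, block $c$ uses the local run indexed by $(1\{c_i>a_i\})_{i\le M}$. Components outside the blocks keep fixed settings.

Consider $\sum_d(-1)^{|d|}y(c-d)$. In run $c-d$, block $c$ uses $\omega_{c,d}$, so it contributes its contrast. For another block $c'$, choose $i$ with $c_i'\ne c_i$. The indicator $1\{c_i'>c_i-d_i\}$ does not depend on $d_i$, so the terms of $c'$ cancel in pairs. The fixed terms cancel as well. \done

\medskip
The next lemma converts an operator into contrasts on one block.

\begin{lemma}\label{local}
Fix $\delta>0$. For every sufficiently large power of two $s$, there is a finite collection of finite lists of contrasts on an $s\times s$ block, none involving $A$, with the following property. Let $T_J\preceq\Lambda I$ be the correlation matrix of the positions in the block, and put $\tilde\psi_{jx}=T_J^{1/2}e_j\otimes K_x$. Let $0\preceq Q\preceq I$ be an operator of finite trace on $\R^s\otimes H$. Then some list has at most $s\tr Q+1$ members and satisfies
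\[
\Var\{g_{hj}(x)\mid\text{the listed contrasts}\}\le1-\ip{\tilde\psi_{jx}}{Q\tilde\psi_{jx}}+\delta
\]
for all cells of the block and all $x$.
\end{lemma}

\pf{Lemma~\ref{local}}
Choose a finite-dimensional subspace $H_0\subset H$ within distance $\delta/8$ of every $K_x$. Compressing $Q$ to $\R^s\otimes H_0$ does not increase its trace and changes the quadratic forms by at most $\delta/4$. We may thus assume that $(T_J,Q)$ lies in a compact set. For each such pair, we construct at most $s\tr Q$ contrasts and a linear predictor with bounded coefficients that attains the variance bound with $\delta/2$ in place of $\delta$. The error variance of this fixed predictor is continuous in $T_J$, uniformly in $x$. On a neighborhood of the pair, the same list therefore satisfies the length bound $s\tr Q+1$ and the variance bound with $3\delta/4$. A finite subcover then proves the lemma.

Represent the curves in the block as $g_{hj}(x)=W_h(\tilde\psi_{jx})$, with independent isonormal processes $W_h$. Put
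\[
\bar\psi_{jx}=\tilde\psi_{jx}-s^{-1}\sum_l\tilde\psi_{lx},\qquad\text{so that}\quad\|\bar\psi_{jx}-\tilde\psi_{jx}\|^2\le\Lambda/s.
\]
Compress $Q$ to the closed span of the $\bar\psi_{jx}$, and write the result as a finite sum $\sum_ia_i\phi_i\phi_i^*$. Here the $\phi_i$ are orthonormal, $0<a_i\le1$ and $\sum_ia_i\le\tr Q$. Take a Hadamard matrix of order $s$ with a constant first row. For each $i$, choose $\lfloor(s-1)a_i\rfloor$ of its other rows $\chi$, and observe $\sum_h\chi(h)W_h(\phi_i)$.

These observations are independent with variance $s$, and there are at most $s\tr Q$ of them. The variance of $W_h(\bar\psi_{jx})$ that they explain is
\[
\sum_i\frac{\lfloor(s-1)a_i\rfloor}{s}\ip{\phi_i}{\bar\psi_{jx}}^2\ge\ip{\bar\psi_{jx}}{Q\bar\psi_{jx}}-\frac2s\|\bar\psi_{jx}\|^2.
\]
Used for $g_{hj}(x)$, the same predictor has error variance at most $1-\ip{\tilde\psi_{jx}}{Q\tilde\psi_{jx}}+Cs^{-1/2}$, where $C$ depends only on $\Lambda$. Take $s$ so large that $Cs^{-1/2}\le\delta/4$.

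In the observations, replace each $\phi_i$ by a finite rational combination of the $\bar\psi_{jx}$, close enough to increase all error variances by at most $\delta/4$. Each observation is now a rational combination of terms
\[
\sum_h\chi(h)W_h(\bar\psi_{jx})=\sum_{h,l}\chi(h)\big(1\{l=j\}-1/s\big)G_h(x,l).
\]
The coefficient matrix has zero row and column sums. Hence $A$ cancels, and the term is a rational combination of expressions $G_h(x,l)+G_{h'}(x,l')-G_h(x,l')-G_{h'}(x,l)$ with $h\ne h'$ and $l\ne l'$. Each of these is a difference of two local runs. Clearing denominators gives contrasts. \done

\pf{Theorem~\ref{tup}}
Fix $\delta\in(0,1/12)$. Take a feasible $P_1$ in \eqref{sdp} with trace at most $(\alpha_k+\delta)k$, and put $P=(1-12\delta)P_1+12\delta P_0$. By \eqref{P0},
\[
\tr P\le(\alpha_k+\delta+12q\delta)k,\qquad \ip{\psi_{jx}}{P\psi_{jx}}\ge1/2+3\delta.
\]
Choose a power of two $s\ge1/\delta$ that is large enough for Lemma~\ref{local} and for (T) with $\eta=\delta^3/4$. Let $\tilde T$ be the block-diagonal part of $T$ for the resulting groups, and put $\tilde\psi_{jx}=\tilde T^{1/2}e_j\otimes K_x$. For positive semidefinite matrices, the inequality of Powers and St{\o}rmer (1970) bounds the squared Frobenius distance between the square roots by the trace norm of the difference. Therefore
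\[
\|T^{1/2}-\tilde T^{1/2}\|_F^2\le\sum_{j,l}|T_{jl}-\tilde T_{jl}|\le\delta^3k/4.
\]
Apart from at most $\delta k$ \emph{bad} positions, we have $\|\psi_{jx}-\tilde\psi_{jx}\|\le\delta/2$ for all $x$. For a group $J$, let $P_J$ be the compression of $P$ to $\R^J\otimes H$. Then $\sum_J\tr P_J=\tr P$, and $\ip{\tilde\psi_{jx}}{P_J\tilde\psi_{jx}}\ge1/2+2\delta$ for every $j\in J$ that is not bad.

Split the components into groups of size $s$ as well. The full groups define $\lfloor k/s\rfloor^2$ blocks, which cover all but $O(k)$ cells. In each block with position group $J$, apply Lemma~\ref{local} twice. First take $Q=P_J$. Then take $Q$ to be the projection onto the span of the $\tilde\psi_{jx}$ with $j\in J$ bad and $x\in X_0$. The first list leaves variance at most $1/2-\delta$ at positions that are not bad. The second leaves at most $1/4+\delta\le1/2-\delta$ at bad positions. The total number of contrasts is at most
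\[
\frac ks\Big\{s(\tr P+q\delta k)+\frac{2k}s\Big\}\le(\alpha_k+\delta+13q\delta+2\delta^2)k^2.
\]

The lists come from a finite collection independent of $k$. Their lengths are thus bounded, and all contrasts have size at most $2^M$ for a fixed $M$. Divide the array of blocks into its $\lfloor k/s\rfloor$ cyclic diagonals. Blocks on one diagonal share no component or position. For each diagonal and each $i$, apply Lemma~\ref{batch} to the $i$th contrasts of those blocks that have one. These $O(k)$ applications use only $O(k^{2-1/M})$ more runs than there are contrasts. Lemma~\ref{second} adds $o(k^2)$ runs. Taking $\delta$ small enough proves the theorem. \done

\pf{Theorem~\ref{talg}}
Here $g$ is a matrix of independent standard normals. For $a\ne0$, let $L_a$ be the space of matrices $(\varphi(j-ah))_{h,j}$ with $\sum_d\varphi(d)=0$. The $k$ responses with slope $a$, centered at their average, determine the projection of $g$ onto $L_a$; both $\mu$ and $A$ cancel. For $a\ne a'$, the map $(h,j)\mapsto(j-ah,j-a'h)$ is a bijection, so $L_a$ and $L_{a'}$ are orthogonal. The projection onto $L_a$ has constant diagonal $(k-1)/k^2$. Every cell therefore has conditional variance
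\[
1-\lceil(1/2+\epsilon)k\rceil\,\frac{k-1}{k^2}\le\frac12-\frac\epsilon2
\]
for large $k$, and Lemma~\ref{second} applies. \done

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.
\item Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. \emph{Journal of Machine Learning Research}, 12, 2879--2904.
\item Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics}, 280, 643--689.
\item Demange, G. (1982). Strategyproofness in the assignment market game. Working paper, \'Ecole Polytechnique.
\item Frieze, A. and Sorkin, G. B. (2007). The probabilistic relationship between the assignment and asymmetric traveling salesman problems. \emph{SIAM Journal on Computing}, 36, 1435--1452.
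\item Georgiou, S. D., Evangelaras, H. and Stylianou, S. (2026). Exact optimality and foldover designs in order-of-addition experiments. arXiv:2611.08793.
\item Indyk, P., Price, E. and Woodruff, D. P. (2011). On the power of adaptivity in sparse recovery. arXiv:1110.3850.
\item Leonard, H. B. (1983). Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy}, 91, 461--479.
\item Lifshits, M. and Tadevosian, A. (2021). Gaussian assignment process. arXiv:2107.04883.
\item Maiti, A., Xu, Y. and Jamieson, K. (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
\item Mordant, G. and Segers, J. (2021). Maxima and near-maxima of a Gaussian random assignment field. \emph{Statistics \& Probability Letters}, 173. arXiv:2004.14722.
\item Powers, R. T. and St{\o}rmer, E. (1970). Free states of the canonical anticommutation relations. \emph{Communications in Mathematical Physics}, 16, 1--33.
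\item Shao, H., Wang, Y., Xiang, D. and Xiao, Q. (2026). Space-filling foldover designs for order-of-addition experiments under Kendall tau distance criteria. arXiv:2605.27248.
\item Varadarajan, K., Venkatesh, S., Ye, Y. and Zhang, J. (2007). Approximating the radii of point sets. \emph{SIAM Journal on Computing}, 36, 1764--1776.
\item Wang, Y., Liu, S. and Xiao, Q. (2025). Optimal design of experiments with quantitative-sequence factors. arXiv:2502.03241.
\item Watson, G. S. (1961). A study of the group screening method. \emph{Technometrics}, 3, 371--388.
\item W\"uthrich, M., Sch\"olkopf, B. and Krause, A. (2021). Regret bounds for Gaussian-process optimization in large domains. arXiv:2104.14113.
\item Xiao, Q., Wang, Y., Mandal, A. and Deng, X. (2022). Modeling and active learning for experiments with quantitative-sequence factors. arXiv:2209.02644.
\item Yang, J.-F., Sun, F. and Xu, H. (2021). A component-position model, analysis and design for order-of-addition experiments. \emph{Technometrics}, 63, 212--224.
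\end{list}}

\end{document}
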